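# Bounding Small Information Leakage: Optimal Simulation Cost for Variables of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking aims to make every wire of a circuit nearly independent of the secret. Hadžić et al. (TCHES 2024) check this by simulation. They compute confidence bounds on the conditional mutual information $I$ between the secret and a variable with $k$ values. For error $\varepsilon$ and failure probability $\delta$, their bounds take on the order of $k\log^2k\,\log(1/\delta)/\varepsilon^3$ simulations, however small $I$ is.

We give a sequential estimator that is valid for every circuit and needs no prior knowledge of $I$. Its expected number of simulations is
$$O\Big(k\,\frac{I+\varepsilon}{\varepsilon^2}\,\log\Big(k+\frac{k}{I+\varepsilon}\Big)\log\frac1\delta\Big).$$
For every fixed $k$, leakage up to $1/2$ nat, and small $\varepsilon$ and $\delta$, we prove a matching lower bound for black-box methods on large secret domains. In particular, certifying that a perfectly masked uniform bit leaks at most $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon)\log(1/\delta))$ simulations in this model. Schedules fixed in advance need at least one more logarithmic factor for this task. We give such a schedule that loses only polylogarithmic factors and serves all wires at once.

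**Keywords:** Side-channel attacks · Masking · Mutual information · Sequential estimation

## 1 Introduction

The power consumption of a cryptographic device depends on the values it processes, and can therefore reveal its key. Masking counters this by randomizing the intermediate values. Designers who save area or randomness may weaken the protection, so they need to know how much information remains in each value.

**Simulation-based bounds.** Hadžić, Cassiers, Primas, Mangard and Bloem [HCP+24] answer this question with their tool Quantile. Their main theorem gives confidence bounds on $I=\mathrm I(X;S|D)$, where $X$ is an intermediate variable with $k$ values, $S$ is the secret and $D$ is public data. The bounds do not depend on the size of the key. Reaching error $\varepsilon$ with them takes on the order of $k\log^2k\,\log(1/\delta)/\varepsilon^3$ simulations, and the authors leave tighter bounds as future work.

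**Small leakage.** Known debiasing techniques reduce $\varepsilon^{-3}$ to $\varepsilon^{-2}$ (see Section 5). This is the usual Monte Carlo rate, but it ignores the fact that a well-masked circuit has $I$ equal or close to zero. One would like the error to shrink with $I$, as it does when estimating a small probability. The difficulty is that a small $I$ may come from a tiny bias under every key, from a strong bias under a few keys, or from anything in between. A valid bound must cover all these cases.

**Contributions.** We determine how the number of simulations depends on the leakage. Write $\nu=I+\varepsilon$ and assume here that $I\le1/2$, $\varepsilon\le10^{-3}$ and $\delta\le1/10$.

- We construct an exactly unbiased estimator of $I$ with expected cost $O(k)$ and a second moment that shrinks with $I$. It gives explicit confidence bounds, and reaches error $\varepsilon$ with $O(k\nu\log(k/\nu)\log(1/\delta)/\varepsilon^2)$ simulations in expectation.
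- We show that, for every fixed $k$, no black-box method does better by more than a constant factor in the worst case over circuits with that much leakage and large secret domains. This includes single wires, the case implemented in Quantile. For growing $k$, the bounds match up to logarithmic factors when the leakage exceeds a constant multiple of $\varepsilon$.
- We show that sequential sampling is needed for the optimal cost of certifying a uniform bit. We also give a fixed schedule that is slower only by polylogarithmic factors.

Section 2 fixes the model. Section 3 states the results and Section 4 describes the estimator. Section 5 compares them with earlier work, and Section 6 lists what remains open. The proofs are in Appendices A to C.

## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown, and information is measured in nats. We write $\mathrm H$ for entropy, $\mathrm H_{\rm bin}$ for binary entropy, $\mathrm{KL}$ for relative entropy and $y_+=\max(y,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

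### 2.1 Simulation Model

The secret $S$ and the data $D$ are independent and uniform on finite sets $\mathcal S$ and $\mathcal D$. The variable $X$ takes values in a set of size $k\ge2$. An *instance* is an arbitrary family of distributions $p_{s,d}$ of $X$ given $S=s$ and $D=d$. With $q_d=\mathbf E[p_{S,d}]$, we have
$$I=\mathrm I(X;S|D)=\mathbf E\big[\mathrm{KL}(p_{S,D}\,\|\,q_D)\big].$$

A *simulation* runs the circuit on a chosen pair $(s,d)$ with fresh masks, and so returns an independent sample of $p_{s,d}$. A black-box procedure knows the domains and learns about the instance only through simulations. It has a *fixed schedule* if it chooses all pairs, possibly at random, before seeing any outcome.

**Definition 1 (Simulation cost).** An $(\varepsilon,\delta)$-estimator is a black-box procedure whose output satisfies $\mathbf{Pr}[|\widehat I-I|>\varepsilon]\le\delta$ on every instance. Its cost at leakage $\iota$ is the supremum of its expected number of simulations over all instances with $I\le\iota$, of any domain sizes $|\mathcal S|$ and $|\mathcal D|$. Let $N(k,\iota,\varepsilon,\delta)$ be the infimum of this cost over all such estimators.

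### 2.2 Random Walks and Empirical Distributions

Let $A_t$ be a sum of $t$ independent signs of mean $\theta$. By Hoeffding's inequality, each tail of $A_t-t\theta$ beyond $a$ has probability at most $e^{-a^2/(2t)}$. We also use two other classical results.

**Proposition 1 (Ballot theorem [Fel68, Section III.1]).** *Given $A_t=a$, the probability that $A_1,\dots,A_t$ are all nonzero is $|a|/t$.*

The Jensen–Shannon divergence is $\mathrm{JS}(p,p')=\mathrm H(\frac{p+p'}2)-\frac12(\mathrm H(p)+\mathrm H(p'))$. It is at most $\log 2$ and at most $\mathrm{KL}(p\|p')$.

**Proposition 2 ([ES03], [CT06, Theorem 11.2.1]).** *The function $\sqrt{\mathrm{JS}}$ is a metric. The empirical distribution $\widehat p$ of $m$ independent samples of a distribution $p$ on $k$ values satisfies $\mathbf{Pr}[\mathrm{KL}(\widehat p\|p)>u]\le(m+1)^ke^{-mu}$.*

## 3 Bounding the Mutual Information

In this section, we state confidence bounds whose width depends on the leakage. We then show that their cost is optimal for fixed $k$, and finally consider many wires at once.

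### 3.1 Bounds That Shrink with the Leakage

Section 4 defines a *round*, a short sequential experiment with a parameter $\tau\in(0,1]$. With $\Lambda=\log(16k/\tau)$, its output $Z$ satisfies
$$\mathbf E[Z]=I\qquad\text{and}\qquad\mathbf E[Z^2]\le24\Lambda(I+\tau).\tag{1}$$
The expected cost of a round is $O(k)$, however small $\tau$ is. We combine rounds using Catoni's function $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ [Cat12].

**Theorem 1.** *Let $\tau\in(0,1]$ and $\gamma,\delta\in(0,1)$. Let $Z_1,\dots,Z_n$ be the outputs of independent rounds with parameter $\tau$, and set*
$$\lambda=\frac{\gamma}{12\Lambda},\qquad\widehat I=\frac1{n\lambda}\sum_{i=1}^n\psi(\lambda Z_i),\qquad\Delta=\gamma\tau+\frac{12\Lambda\log(1/\delta)}{\gamma n}.$$
*On every instance, the bounds*
$$I_{\rm LB}=\frac{\widehat I-\Delta}{1+\gamma}\qquad\text{and}\qquad I_{\rm UB}=\frac{\widehat I+\Delta}{1-\gamma}$$
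*satisfy $\mathbf{Pr}[I_{\rm LB}\le I]\ge1-\delta$ and $\mathbf{Pr}[I\le I_{\rm UB}]\ge1-\delta$. The expected number of simulations is at most $115kn$, and at most $10kn$ if $I=0$.*

Applying the theorem twice, first to find the scale of $I$, gives any prescribed error.

**Corollary 1.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-estimator whose expected number of simulations on every instance is*
$$O\Big(k\,\frac{I+\varepsilon}{\varepsilon^2}\,\log\Big(k+\frac k{I+\varepsilon}\Big)\log\frac1\delta\Big).$$

**Example 1.** Take $k=2$, $\delta=10^{-3}$, $\gamma=1/2$, $\tau=10^{-5}$ and $n=5.5\times10^7$. Then $\Delta<5.1\times10^{-5}$. If $I=0$, then $\widehat I\le\Delta$ with probability at least $1-\delta$, and in that case $I_{\rm UB}\le4\Delta$ is below $3\times10^{-4}$ bits. The expected number of simulations is at most $1.1\times10^9$. Table 1 of [HCP+24] uses $5.24\times10^{12}$ simulations for this error and confidence. Our figure comes from the theorem and concerns one wire, while their simulations are shared by all wires. Section 3.3 addresses this difference.

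### 3.2 Number of Simulations

The following lower bounds allow the procedure to choose every simulation adaptively, except where a fixed schedule is mentioned.

**Theorem 2.** *Let $k\ge2$, $0\le\iota\le1/2$, $0<\varepsilon\le10^{-3}$, $0<\delta\le1/10$ and $\nu=\iota+\varepsilon$.*

*(a) We have $N(k,\iota,\varepsilon,\delta)=\Omega\big(\nu\log(1/\nu)\log(1/\delta)/\varepsilon^2\big)$.*

*(b) There is an absolute constant $C_0$ such that, if $\iota\ge C_0\varepsilon$, then $N(k,\iota,\varepsilon,\delta)=\Omega\big(\frac k{\log k}\,\nu\log(1/\delta)/\varepsilon^2\big)$.*

*(c) Let $k=2$, and let a black-box procedure output $I_{\rm UB}$ with $\mathbf{Pr}[I\le I_{\rm UB}]\ge1-\delta$ on every instance. Suppose that whenever all $p_{s,d}$ are uniform, for any domain sizes, it satisfies $\mathbf{Pr}[I_{\rm UB}\le\varepsilon]\ge1-\delta$ and uses at most $N$ simulations in expectation. Then*
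$$N=\Omega\big(\varepsilon^{-1}\log(1/\varepsilon)\log(1/\delta)\big).$$
*If the procedure has a fixed schedule, then $N=\Omega\big(\varepsilon^{-1}\log^2(1/\varepsilon)\log(1/\delta)\big)$.*

Together with Corollary 1, part (a) settles the cost for variables of fixed size.

**Corollary 2.** *In the range of Theorem 2, with constants depending only on $k$,*
$$N(k,\iota,\varepsilon,\delta)=\Theta\Big(\frac{\iota+\varepsilon}{\varepsilon^2}\,\log\frac1{\iota+\varepsilon}\,\log\frac1\delta\Big).$$

For arbitrary $k$ and $\iota\ge C_0\varepsilon$, part (b) shows that Corollary 1 is optimal within a factor $O(\log k\,\log(k/\nu))$. The first bound of part (c) is attained by running Corollary 1 with error $\varepsilon/2$ and returning $\widehat I+\varepsilon/2$.

### 3.3 Sharing Simulations Between Wires

The stopping rules in a round depend on the observed wire. For a whole circuit, it is useful to have one schedule that serves every wire.

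**Theorem 3.** *Let $0<\varepsilon\le\tau\le1$, $\delta\in(0,1/2]$ and $\Gamma=\log(4k/\varepsilon)$. There is a fixed schedule of $O(k\tau\Gamma^4\log(1/\delta)/\varepsilon^2)$ simulations and an estimate $\widehat I$ such that, on every instance,*
$$\mathbf{Pr}\Big[\,|\widehat I-I|\le\varepsilon\sqrt{1+I/\tau}\,\Big]\ge1-\delta.$$

The values of $I$ that satisfy this inequality form a confidence interval. If $\tau=\varepsilon$ and $I=0$, its upper end is at most $3\varepsilon$ with probability at least $1-\delta$. Dividing $\delta$ by the number of wires makes the intervals valid for all wires together, using the same simulations.

## 4 Computing the Estimate

A round first turns the circuit into a coin whose mean $\theta$ determines its contribution $f(\theta)$ to $I$. The function $f$ has a double zero at $\theta=0$, so we write $f=\theta^2g$ and estimate the two factors separately. The key part is an unbiased estimate of $\theta^2$ that is almost always exactly zero when the coin is nearly fair.

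Fix $\tau\in(0,1]$, and set
$$\Lambda=\log\frac{16k}\tau,\qquad h=\Big\lceil\frac4\tau\Big\rceil,\qquad\beta=1+2\sqrt\Lambda,\qquad c_i=\int_0^1\Big(\frac{2t^2}{1+t^2}\Big)^i\,dt\quad(i\ge1).$$
Every step below uses fresh simulations.

**Step 1 (Coin).** Draw $(s,d)$ uniformly. A *trial* draws a fair sign. It simulates $(s,d)$ if the sign is $+1$, and simulates $(s',d)$ with a fresh uniform $s'$ otherwise. Run one trial and call its outcome $x$. From now on, a *flip* repeats trials until the outcome is $x$, and returns the sign of that last trial.

**Step 2 (Thinning).** Flip until the first $-1$, and let $K$ be the number of flips. Put $\rho=\min(1,K/\Lambda)$. With probability $1-\rho$, output $Z=0$ and stop.

**Step 3 (Walks).** Run two walks $A_t$ and $B_t$ from zero, each adding one new flip per step. Stop at the first time $T\ge1$ at which $A_TB_T=0$, or $|A_T|\ge\beta\sqrt T$, or $T=h$. Let $Y=\operatorname{sign}(A_TB_T)$. If $Y=0$, output $Z=0$ and stop.

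**Step 4 (Weight).** Flip once. If the result is $-1$, put $G=2$. Otherwise take another flip $\xi$, and then take pairs of flips until the two flips of a pair differ. If this takes $R$ pairs, put $G=2+2\xi\sum_{i=1}^Rc_i$. Output $Z=YG/\rho$.

Steps 1, 3 and 4 alone would lose a factor $\Lambda$ in both the second moment and the cost. Step 2 removes the loss in the cost. It discards most nearly fair coins but tends to keep those with a large weight.

## 5 Related Work

### 5.1 Additive Estimates

Quantile [HCP+24] averages plug-in entropies over random inputs. Controlling their bias takes order $k/\varepsilon$ simulations per input, and controlling the average takes at least order $\varepsilon^{-2}$ inputs.

Inverse binomial sampling estimates entropies and divergences without bias [OAM20]. Applied to the two conditional entropies, it gives error $\varepsilon$ with $O(k\log^2k\,\log(1/\delta)/\varepsilon^2)$ simulations. A related entropy estimator in [AMNW22] needs $k\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ samples. Multilevel Monte Carlo [Gil08] reaches cost $O(\varepsilon^{-2})$ for mutual information when likelihoods can be evaluated [GHI20].

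**Comparison.** The sample-based estimators above have constant variance on a perfectly masked uniform bit, so their cost there remains of order at least $\varepsilon^{-2}$. Ours is nearly linear in $1/\varepsilon$. We claim no improvement over these methods when $I$ is of constant order.

### 5.2 Independence Tests

Distinguishing $I=0$ from $I\ge\varepsilon$ is possible with nearly $1/\varepsilon$ samples on small domains [BGPV21, SST25]. The cost of these tests grows polynomially with the domain sizes, which rules out 128-bit keys.

Tests for collections of distributions avoid this dependence by choosing which distribution to sample [LRR13, DK16]. They use total variation distance and do not estimate a nonzero leakage. Their search over scales, combined with a Hellinger closeness test, is a natural route to a test of $I=0$ with nearly $1/\varepsilon$ simulations. Our contribution is the exact logarithmic factor for fixed $k$, together with confidence bounds for every value of $I$.

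### 5.3 Sequential Estimation

The work closest in method is that of Lee and Valiant [LV21]. They estimate the fraction of positive coins in a population, at an optimal cost proportional to that fraction. They use a walk that abandons most coins early and a pilot estimate, and they prove a logarithmic advantage for adaptivity. Their coins have biases separated by a known gap. Our coins have no gap, and the function we average is unbounded. Adaptation to unknown coin parameters is also studied in [JHR16].

Several other ingredients are borrowed. Unbiased estimation along stopped coin-tossing paths goes back to [GMS46]. The race in Step 1 is the two-coin construction of [GLR17], and reweighting after random termination is standard [RG15]. Lemma 6 follows the moment-matching method of Wu and Yang [WY16], and Theorem 3 is a multilevel scheme. To our knowledge, the bound (1) at cost $O(k)$ and the resulting characterization in Corollary 2 are new.

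## 6 Conclusion and Future Work

For a variable of fixed size, we have determined up to constants how many black-box simulations are needed to bound a leakage of at most $1/2$ nat. The cost of certifying a perfectly masked bit drops from cubic in $1/\varepsilon$ to order $\varepsilon^{-1}\log(1/\varepsilon)$.

The dependence on $k$ is not fully settled. Logarithmic gaps remain when $\iota\ge C_0\varepsilon$, and we have no lower bound linear in $k$ for smaller leakage. For a uniform bit, the best fixed schedule costs between $\varepsilon^{-1}\log^2(1/\varepsilon)$ and $\varepsilon^{-1}\log^4(1/\varepsilon)$ at constant confidence. Our lower bounds do not apply to tools that read the netlist. Finally, we have not implemented the estimators or optimized their constants.

## A Proof of Theorem 1 and Corollary 1

Throughout this appendix we use $\Lambda\ge\log32>3.46$ and $e^\Lambda\ge6h$.

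### A.1 The Coin

Given $(s,d,x)$, write $p=p_{s,d}(x)$, $q=q_d(x)$ and $\mu=(p+q)/2$. The flips are independent, each takes $1/\mu$ simulations on average, and their mean is
$$\theta=\frac{p-q}{p+q}.$$
Since $q\ge p/|\mathcal S|$, we have $\theta\in[-1,1)$. Define
$$\ell=\log\frac2{1-\theta}\ge0,\qquad f(\theta)=(1+\theta)\log\frac{1+\theta}{1-\theta}-2\theta\ge0,$$
with $f(-1)=2$. A flip equals $-1$ with probability $e^{-\ell}$.

**Lemma 1 (Averages over the coin).** *We have $\mathbf E[f(\theta)]=I$ and $\mathbf E[e^\ell]\le\mathbf E[e^\ell/\mu]\le2k$.*

*Proof.* Given $(s,d)$, the value $x$ has probability $\mu$, and $\mu f(\theta)=p\log(p/q)-p+q$. Summing over $x$ gives $\mathrm{KL}(p_{s,d}\|q_d)$, whose mean is $I$.

Similarly, the conditional mean of $e^\ell/\mu$ is the sum of $1+p/q$ over the values $x$ with $\mu>0$. Averaging over $s$ replaces $p$ by $q$, so the mean is at most $2k$. Finally, $\mu\le1$. □

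In the next two lemmas, we condition on $(s,d,x)$ and consider Steps 3 and 4 on their own.

### A.2 The Walks

**Lemma 2 (Sparse estimate of $\theta^2$).** *We have*
$$\mathbf E[Y]=\theta^2,\qquad\mathbf{Pr}[Y\ne0]\le2\theta^2+2/h,\qquad\mathbf E[T]\le27\Lambda.$$
*If $\theta=0$, then $\mathbf E[T]\le\Lambda+1$.*

*Proof.* A walk keeps its sign until it reaches zero, so $Y=A_1B_1$ unless $A_TB_T=0$. Consider the event $\{T=t,A_t=0\}$, and negate the first $t$ steps of $A$. This preserves the event, because the stopping rule depends only on absolute values. It preserves the probability of the path, because the path has equally many steps of each sign. It also negates $A_1B_1$. Hence $A_1B_1$ integrates to zero on this event. Negating $B$ gives the same conclusion on $\{T=t,A_t\ne0,B_t=0\}$. Therefore $\mathbf E[Y]=\mathbf E[A_1B_1]=\theta^2$.

By Proposition 1, one walk avoids zero through time $t$ with probability $\mathbf E|A_t|/t\le\sqrt{\theta^2+1/t}$. Thus
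$$\mathbf{Pr}[\text{both walks avoid zero through time }t]\le\theta^2+1/t.\tag{2}$$

Let $t_0=\min(h,\lceil\theta^{-2}\rceil)$, with $t_0=h$ if $\theta=0$. By (2),
$$\mathbf{Pr}[Y\ne0,\ T\ge t_0]\le2\theta^2+1/h.$$
If $Y\ne0$ and $T<t_0$, then $|A_t|\ge\beta\sqrt t$ for some $t<t_0$. Such a $t$ has $|t\theta|\le\sqrt t$. Hoeffding's inequality and a union bound show that this case has probability at most $2he^{-2\Lambda}\le1/h$.

It remains to bound $\mathbf E[T]=1+\sum_{1\le t<h}\mathbf{Pr}[T>t]$. If $\theta=0$, then (2) gives $\mathbf E[T]\le2+\log h\le\Lambda+1$.

Otherwise let $t_1=4\beta^2/\theta^2$. By (2), the terms with $t\le t_1$ sum to at most $4\beta^2+1+\log h$. For $t>t_1$, the event $T>t$ forces $|A_t|<|\theta|t/2$, and both walks must avoid zero. Proposition 1 and Hoeffding's inequality give
$$\mathbf{Pr}[T>t]\le\frac{|\theta|}2e^{-\theta^2t/8}\cdot\sqrt{\theta^2+1/t}\le\theta^2e^{-\theta^2t/8}.$$
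These terms sum to at most $9e^{-\beta^2/2}<0.1$. Since $4\beta^2\le25.8\Lambda$ and $\log h\le\Lambda-1.7$, the total is at most $27\Lambda$. □

### A.3 The Weight

**Lemma 3 (Estimate of $f/\theta^2$).** *The mean $g=\mathbf E[G]$ satisfies $\theta^2g=f(\theta)$ and*
$$0\le g\le2+2\ell,\qquad\mathbf E[G^2]\le4g(1+\ell).$$
*If $\theta^2\le1/2$, then $g\le4$. Computing $G$ takes at most $2+e^\ell$ flips on average.*

*Proof.* If $\theta=-1$, then $G=2$ after one flip and all claims hold. Assume $|\theta|<1$.

The two flips of a pair agree with probability $z=(1+\theta^2)/2$, so $\mathbf{Pr}[R\ge i]=z^{i-1}$. Let $Q=\sum_{i\le R}c_i$. Summing a geometric series under the integral that defines $c_i$ gives
$$\chi:=\mathbf E[Q]=\sum_{i\ge1}c_iz^{i-1}=\int_0^1\frac{2t^2}{1-\theta^2t^2}\,dt=\sum_{i\ge0}\frac{2\theta^{2i}}{2i+3}.$$
Hence $g=2+(1+\theta)\theta\chi$. The identity $\log\frac{1+\theta}{1-\theta}=2\theta+\theta^3\chi$ now gives $\theta^2g=f(\theta)$. In particular, $g\ge0$.

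The $c_i$ are decreasing, so
$$\mathbf E[Q^2]\le2\sum_{i\le j}c_ic_jz^{j-1}\le2\sum_ic_iz^{i-1}\sum_{j\ge i}c_{j-i+1}z^{j-i}=2\chi^2.$$
Consequently,
$$\mathbf E[G^2]\le4g-4+4(1+\theta)\chi^2.\tag{3}$$

The series for $\chi$ shows that $(1-\theta^2)\chi\le2/3$. If $\theta^2\le1/2$, this gives $\chi\le4/3$ and hence $g\le4$.

Suppose $\theta\le0$. Then $g\le2$. The Cauchy–Schwarz inequality gives
$$\chi^2\le\frac{4(\pi^2/8-1)}{1-\theta^4}\le\frac1{1-\theta^4}.$$
Thus $(1+\theta)\chi^2\le1$, and (3) is at most $4g$.

Suppose $\theta\ge0$. Then $\chi\le\frac23+\log\frac1{1-\theta^2}\le\ell$, so $g\le2+2\ell$. Moreover,
$$(1+\theta)\chi=g-2+(1-\theta^2)\chi\le g,$$
so (3) is at most $4g+4g\ell$.

Finally, the expected number of flips is $1+\frac{1+\theta}2\big(1+\frac2{1-z}\big)\le2+e^\ell$. □

### A.4 Moments and Cost of a Round

**Lemma 4.** *The output of a round satisfies (1). A round takes at most $115k$ simulations on average, and at most $10k$ if $I=0$.*

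*Proof.* For the moments, we may imagine that $Y$ and $G$ are always generated. Given $(s,d,x)$, Steps 2, 3 and 4 are then independent. Dividing by $\rho$ cancels the probability of passing Step 2, so the conditional mean of $Z$ is $\theta^2g=f$. Lemma 1 gives $\mathbf E[Z]=I$.

The conditional second moment is $\mathbf E[1/\rho]\,\mathbf{Pr}[Y\ne0]\,\mathbf E[G^2]$. We first note that
$$g\,\mathbf{Pr}[Y\ne0]\le2(f+\tau).$$
If $\theta^2\ge1/2$, this holds because $g\le2f$. Otherwise it follows from Lemma 2, $g\le4$ and $h\ge4/\tau$.

The variable $K$ is geometric with success probability $e^{-\ell}$. Hence $\mathbf E[1/K]=\ell/(e^\ell-1)$, read as $1$ at $\ell=0$, and
$$(1+\ell)\,\mathbf E[1/K]\le\frac{1+\ell}{1+\ell/2+\ell^2/6}\le\frac65.$$
Using $1/\rho\le1+\Lambda/K$ and Lemma 3, we obtain
$$\mathbf E[Z^2\mid s,d,x]\le8(f+\tau)(1+\ell+1.2\Lambda).$$

Put $u=(\ell-\Lambda)_+$, so that $\ell\le\Lambda+u$. We have $f+\tau\le3+2\ell$. From $u\le e^{u-1}$ and $u^2\le4e^{u-2}$ it follows that
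$$(f+\tau)u\le(3+2\Lambda)u+2u^2\le2\Lambda e^{\ell-\Lambda}.$$
By Lemma 1, the right side has mean at most $\Lambda\tau/4$. Therefore
$$\mathbf E[Z^2]\le8\big((I+\tau)(1+2.2\Lambda)+\Lambda\tau/4\big)\le24\Lambda(I+\tau).$$

We turn to the cost. Given $(s,d,x)$, Step 2 takes $e^\ell$ flips on average and is passed with probability at most $\min(1,e^\ell/\Lambda)$. The expected number of flips is therefore at most
$$e^\ell+\min(1,e^\ell/\Lambda)\,(2\mathbf E[T]+2+e^\ell)\le57e^\ell.$$
By Wald's identity, multiplying by $1/\mu$ bounds the expected number of simulations in these flips. Lemma 1 then bounds the total by $1+114k\le115k$.

If $I=0$, then $\theta=0$ and $e^\ell=2$. The same expression is at most $6+12/\Lambda<9.5$. Since $\mathbf E[1/\mu]\le k$, the total is at most $1+9.5k\le10k$. □

### A.5 Proof of the Confidence Bounds

*Proof of Theorem 1.* The function $\psi$ satisfies $e^{\pm\psi(y)}\le1\pm y+y^2/2$. By (1) and the choice of $\lambda$,
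$$\mathbf E\big[e^{\pm\psi(\lambda Z)}\big]\le\exp\big(\pm\lambda I+\lambda\gamma(I+\tau)\big).$$
The rounds are independent, so for either sign,
$$\mathbf E\Big[\exp\Big(n\lambda\big(\pm(\widehat I-I)-\gamma(I+\tau)\big)\Big)\Big]\le1.\tag{4}$$
By Markov's inequality, each of the two inequalities $\pm(\widehat I-I)\le\gamma I+\Delta$ holds with probability at least $1-\delta$. Solving them for $I$ gives the two bounds. Lemma 4 gives the cost. □

*Proof of Corollary 1.* We use Theorem 1 twice, with $\delta/3$ in place of $\delta$.

The first run has $\tau=\varepsilon$, $\gamma=1/2$ and $n=\lceil48\Lambda\log(3/\delta)/\varepsilon\rceil$, so that $\Delta\le\varepsilon$. Put $U=\max(I_{\rm UB},\varepsilon)$. Then $I\le U$ except with probability $\delta/3$. By (4) and $y_+\le e^y$,
$$\mathbf E[\widehat I_+]\le I+\frac{I+\varepsilon}2+\frac1{n\lambda}\le2(I+\varepsilon).$$
Since $U\le2\widehat I_++2\varepsilon$, we get $\mathbf E[U]\le6(I+\varepsilon)$.

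The second run has $\tau=\min(U,1)$, $\gamma=\varepsilon/(4U)$ and $n=\lceil96\Lambda U\log(3/\delta)/\varepsilon^2\rceil$, with $\Lambda$ computed from the new $\tau$. If $I\le U$, then $\gamma I+\Delta\le\varepsilon$. The second estimate thus has error at most $\varepsilon$, except with total probability $\delta$.

Let $w(u)=u\log(16k(1+1/u))$. This function is increasing and concave, with $w(0)=0$. The two runs have expected cost
$$O\big(k\,(w(\varepsilon)+\mathbf E[w(U)])\log(1/\delta)/\varepsilon^2\big).$$
Jensen's inequality gives $\mathbf E[w(U)]\le6w(I+\varepsilon)$, which completes the proof. □

## B Proof of Theorem 2

### B.1 From Estimation to Testing

A *prior* $\Pi$ is a finitely supported distribution over distributions of $X$. It defines a random instance with $|\mathcal D|=1$, in which the $p_s$ are drawn independently from $\Pi$. Put $J(\Pi)=\mathrm H(\mathbf E[p])-\mathbf E[\mathrm H(p)]$ for $p\sim\Pi$. By the law of large numbers, $I$ tends to $J(\Pi)$ in probability as $|\mathcal S|\to\infty$.

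**Lemma 5.** *Let $J(\Pi')>J(\Pi)+2\varepsilon$, and suppose that $J(\Pi)<\iota$ or that $\Pi$ is a point mass. Suppose an $(\varepsilon,\delta)$-estimator has cost $N$ at leakage $\iota$. For large $|\mathcal S|$, there is then a test of $\Pi$ against $\Pi'$ with both error probabilities at most $3\delta$. It uses a bounded number of simulations, and at most $2N$ on average under $\Pi$.*

*Proof.* Run the estimator, but stop and answer $\Pi'$ if it asks for more than $N/\delta$ simulations. Otherwise compare its output with the midpoint of $J(\Pi)$ and $J(\Pi')$.

Under $\Pi$, we have $I\le\iota$ with probability $1-o(1)$. By Markov's inequality, the cutoff then adds at most $\delta+o(1)$ to the error probability. The expected cost is at most $N+o(1)N/\delta$. Under $\Pi'$, the cutoff causes no error. □

By data processing, the relative entropy of the test's view under $\Pi$ with respect to its view under $\Pi'$ is at least
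$$(1-6\delta)\log\frac{1-3\delta}{3\delta}=\Omega(\log(1/\delta)).\tag{5}$$
Suppose the simulations can be answered by reading independent bits, of mean $\alpha$ under $\Pi$ and $\alpha'$ under $\Pi'$. Write $\mathrm{kl}(\alpha,\alpha')$ for the relative entropy of two such bits. The chain rule and (5) give
$$\mathbf E_\Pi[\text{number of bits read}]\cdot\mathrm{kl}(\alpha,\alpha')=\Omega(\log(1/\delta)).\tag{6}$$
We use the standard bound $\mathrm{kl}(\alpha,\alpha')\le(\alpha'-\alpha)^2/(\alpha'(1-\alpha'))$.

### B.2 Rare Secrets

*Proof of part (a).* Let each secret determine $X\in\{0,1\}$, with value $1$ having probability $\alpha$ under $\Pi$ and $\alpha'$ under $\Pi'$. Choose $\alpha<\alpha'<1/10$ with
$$\mathrm H_{\rm bin}(\alpha)=\iota/2,\qquad\mathrm H_{\rm bin}(\alpha')=\iota/2+3\varepsilon.$$
These are the values of $J(\Pi)$ and $J(\Pi')$. If $\iota=0$, then $\Pi$ is a point mass, so Lemma 5 applies in all cases.

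Concavity gives $(\alpha'-\alpha)\log\frac{1-\alpha'}{\alpha'}\le3\varepsilon$. Since $\nu/2\le\mathrm H_{\rm bin}(\alpha')\le3\nu$, we have $\alpha'\log(1/\alpha')\ge\nu/4$ and $\alpha'\le\min(3\nu,1/10)$. Hence
$$\mathrm{kl}(\alpha,\alpha')=O\Big(\frac{\varepsilon^2}{\alpha'\log^2(1/\alpha')}\Big)=O\Big(\frac{\varepsilon^2}{\nu\log(1/\nu)}\Big).$$
Each simulation reads at most one new bit, so (6) proves the claim. □

### B.3 Large Alphabets

**Lemma 6 (Two similar priors).** *There are absolute constants $c>0$ and $C\ge1$ with the following property. For all large $k$, there are priors $\Pi_0,\Pi_1$ on $k$ values and an integer $M=\Theta(k/\log k)$ such that:*

- *both priors have uniform mean, and $J(\Pi_0)+c\le J(\Pi_1)\le C$;*
- *the two laws of $M$ samples from one draw $p\sim\Pi_i$ are at total variation distance $O(1/M)$.*

*Proof.* Let $m=\lceil2\log_2k\rceil$ and $\mathcal U=\{0,2,3\}\cup\{j^2:1\le j\le m\}$. Define weights $w_u$ by the partial fraction expansion
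$$\sum_{u\in\mathcal U}\frac{w_u}{t+u}=\frac1t\prod_{v\in\mathcal U\setminus\{0\}}\Big(1+\frac tv\Big)^{-1}.\tag{7}$$
Then $w_0=1$, and $|w_u|=\prod_{v\ne0,u}|1-u/v|^{-1}$ for $u\ne0$. Expanding (7) at infinity shows that $\sum_uw_uu^i=0$ for $0\le i\le m$.

Multiply (7) by $t$ and integrate over $(0,\infty)$. Since $\sum_uw_u=\sum_uw_uu=0$, the left side gives $\sum_uw_uu\log u$. Since $\sum_{v\ne0}1/v<3$, the integrand on the right is at least $e^{-3t}$. Thus
$$\sum_uw_uu\log u\ge1/3.$$

For $1\le j\le m$, we have
$$\prod_{1\le i\le m,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(m-j)!\,(m+j)!}{2(m!)^2}\ge\frac12,$$
so $|w_{j^2}|\le12/|(j^2-2)(j^2-3)|$. The weights $w_2$ and $w_3$ are bounded, because $\prod_{i\ge1}|1-u/i^2|$ converges to a positive number for $u=2,3$. Therefore $\sum_u|w_u|(1+u+u\log u)=O(1)$.

The negative and positive parts of $w$ have the same mass, which lies between $1$ and $O(1)$. Normalize them to probability distributions. Their common mean is $O(1)$, and it is at least $1$ because the negative part avoids zero. Dividing by this mean gives variables $V^{(0)},V^{(1)}\in[0,m^2]$ with mean $1$ and equal moments up to order $m$. The values $\mathbf E[V^{(i)}\log V^{(i)}]$ are $O(1)$, and the one for $i=1$ is larger by $\Omega(1)$.

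To sample from $\Pi_i$, take independent copies $V_1,\dots,V_k$ of $V^{(i)}$ and let $W$ be their average. Put $p(x)=V_x/(kW)$, or let $p$ be uniform if $W=0$. By symmetry, $\mathbf E[p]$ is uniform. Also,
$$W\big(\log k-\mathrm H(p)\big)=\frac1k\sum_xV_x\log V_x-W\log W.$$
We have $0\le\mathbf E[W\log W]\le\operatorname{Var}W\le m^2/k$ and $\mathbf E|W-1|\le m/\sqrt k$. It follows that $J(\Pi_i)=\mathbf E[V^{(i)}\log V^{(i)}]+o(1)$, which proves the first claim.

Let $M=\lfloor k/(50m)\rfloor$, and draw independent Poisson counts with means $4MV_x/k$. These means are at most $a=2m/25$. Expand $e^{-y}y^n/n!$ in powers of $y$ and use the equal moments. The two laws of one count are then at total variation distance at most
$$\sum_{t>m}\frac{(2a)^t}{t!}\le\sum_{t>m}\Big(\frac{2ea}m\Big)^t\le2^{-m}\le k^{-2}.$$
The laws of the whole count vector are therefore within $1/k$.

Listing the counted values in random order gives independent samples of $p$, whose number is Poisson with mean $4MW$. By Hoeffding's inequality, $\mathbf{Pr}[W<1/2]\le e^{-k/(2m^4)}=O(1/k)$. If $W\ge1/2$, Chebyshev's inequality shows that there are fewer than $M$ samples with probability at most $2/M$. Taking the first $M$ samples proves the second claim. □

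*Proof of part (b).* For bounded $k$, the claim follows from part (a). Otherwise apply Lemma 6 to $k-1$ values, and call the remaining value $\bot$.

Give each secret a hidden bit $i$ of mean $\alpha$, and draw $p\sim\Pi_i$. A simulation samples $p$ with probability $b=\iota/(2C)$ and returns $\bot$ otherwise. This prior has
$$J=b\big((1-\alpha)J(\Pi_0)+\alpha J(\Pi_1)\big)<\iota.$$
Take $\alpha=1/2$ and $\alpha'=1/2+3\varepsilon/\big(b(J(\Pi_1)-J(\Pi_0))\big)$. If $C_0$ is large enough, then $\alpha'\le3/4$. Lemma 5 applies, and $\mathrm{kl}(\alpha,\alpha')=O(\varepsilon^2/\iota^2)$.

We now answer the simulations while reading few hidden bits. By Lemma 6, the law of the first $M$ outputs other than $\bot$, given the bit $i$, can be written as $(1-\eta)P+\eta P_i$. Here $\eta=O(1/M)$ and $P$ does not depend on $i$.

When a secret first needs such an output, read its bit with probability $\eta$ and use $P_i$. Otherwise use $P$ without reading the bit. When it needs more than $M$ such outputs, read the bit if this has not been done, and continue from the correct conditional law.

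Under $\Pi$, the test sees at most $2Nb$ outputs other than $\bot$ on average. So at most $2Nb(\eta+1/M)=O(N\iota/M)$ bits are read on average. By (6), $N=\Omega(M\iota\log(1/\delta)/\varepsilon^2)$. Finally, $\iota\ge\nu/2$ if $C_0\ge1$. □

### B.4 A Uniform Bit

*Proof of part (c).* Let $X\in\{-1,1\}$, let $\Pi$ be the point mass at the uniform distribution, and put $L=\log(1/\varepsilon)$. Consider the $\Theta(L)$ integers $j\ge1$ for which $\pi_j=4^{j+1}\varepsilon\le\sqrt\varepsilon$.

Under $\Pi'_j$, a secret gives $X$ mean $\pm\theta_j$, where $\theta_j=2^{-j}$, with probability $\pi_j/2$ for each sign. Otherwise the mean is zero. By Pinsker's inequality, $J(\Pi'_j)\ge\pi_j\theta_j^2/2=2\varepsilon$.

Cut the procedure off as in Lemma 5, and reject $\Pi$ at the cutoff or if $I_{\rm UB}>\varepsilon$. For large $|\mathcal S|$, this single test satisfies (5) against every $\Pi'_j$. It has a fixed schedule if the procedure does. All expectations below are under $\Pi$.

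Fix a secret. Let $A_t$ be the sum of its first $t$ outputs, and let $T$ be the number of times it is simulated. Given the test's randomness and the output sequences of all other secrets, $T$ is a bounded stopping time. This secret contributes the factor $1+\pi_j(F_T-1)$ to the likelihood ratio of $\Pi'_j$ against $\Pi$, where
$$F_t=(1-\theta_j^2)^{t/2}\cosh(A_t\operatorname{artanh}\theta_j)$$
is a martingale of mean $1$. Its contribution to the relative entropy is therefore
$$E_j=\mathbf E\big[\Phi(\pi_j(F_T-1))\big],\qquad\Phi(y)=y-\log(1+y).$$
For $y\ge-1/2$, we have $\Phi(y)\le\min(y^2,|y|)$.

Let $\sigma$ be the first time at which $|A_t|=2^j$. Then $F_\sigma=O(1)$, and for $t<\sigma$,
$$|F_{t+1}-F_t|\le\theta_j\,|\sinh(A_t\operatorname{artanh}\theta_j)|=O(4^{-j}|A_t|).$$
Use $\Phi(y)\le y^2$ when $\sigma>T$, and $\Phi(y)\le|y|$ otherwise. Optional stopping gives
$$E_j\le\pi_j^2\,\mathbf E[(F_{\min(T,\sigma)}-1)^2]+O(\pi_j)\,\mathbf{Pr}[\sigma\le T].$$
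Put $A^*=\max_{t\le T}|A_t|$. Martingale increments are orthogonal and $\pi_j^2\le\pi_j$, so
$$E_j=O(\varepsilon)\,\mathbf E\Big[\sum_{t<T}4^{-j}A_t^2\,\mathbb 1_{\{|A_t|<2^j\}}+4^j\,\mathbb 1_{\{A^*\ge2^j\}}\Big].$$
Both sums over $j$ are geometric. Doob's inequality gives $\mathbf E[(A^*)^2]\le4\mathbf E[T]$, so
$$\sum_jE_j=O(\varepsilon)\,\mathbf E[T+(A^*)^2]=O(\varepsilon\,\mathbf E[T]).$$
Summing over the secrets and comparing with (5) gives $L\log(1/\delta)=O(\varepsilon N)$. This is the first claim.

For a fixed schedule, condition on the schedule, so that $T$ is deterministic. Then
$$\mathbf E[F_T^2]=\tfrac12\big((1+\theta_j^2)^T+(1-\theta_j^2)^T\big)\le\cosh(T\theta_j^2).$$
If $T\theta_j^2\le L/4$, the inequality $\cosh y-1\le ye^y$ gives
$$E_j\le\pi_j^2\,T\theta_j^2\,\varepsilon^{-1/4}\le4\varepsilon^{5/4}T.$$
These terms sum to $O(L\varepsilon^{5/4}T)=O(\varepsilon T/L)$. The remaining $j$ satisfy $4^j<4T/L$. For them we use $E_j\le2\pi_j$, and the sum is again $O(\varepsilon T/L)$. Summing over the secrets now gives $L\log(1/\delta)=O(\varepsilon N/L)$, the second claim. □

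## C Proof of Theorem 3

We first write $I$, up to a small error, as an average of Jensen–Shannon divergences. We then estimate this average with a multilevel scheme.

*Proof.* Let $b=\lceil\log_2(8k/\varepsilon)\rceil=O(\Gamma)$. Let $R_j$ be the average of $p_{s,D}$ over $2^j$ independent uniform secrets, and let $R'_j$ be a second such average with the same $D$ and fresh secrets. Then
$$\mathbf E[\mathrm H(R_0)]=\mathrm H(X|S,D),\qquad\mathbf E[\mathrm H(R_{j+1})]-\mathbf E[\mathrm H(R_j)]=\mathbf E[\mathrm{JS}(R_j,R'_j)].$$
Bounding relative entropy by the chi-square divergence gives
$$0\le\mathrm H(X|D)-\mathbf E[\mathrm H(R_b)]=\mathbf E[\mathrm{KL}(R_b\|q_D)]\le k2^{-b}\le\varepsilon/8.$$
Choose $j$ uniformly from $\{0,\dots,b-1\}$, and put $W=b\,\mathrm{JS}(R_j,R'_j)$. The sum over $j$ telescopes, so
$$I-\varepsilon/8\le\mathbf E[W]\le I.$$

A sample of $R_j$ costs one simulation, on a random one of its secrets. Take $m$ samples from each of $R_j$ and $R'_j$, with empirical distributions $\widehat R$ and $\widehat R'$. Define
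$$r_m^2=\frac4m\Big(k\log(m+1)+\log\frac{2mb^2}\tau\Big),\qquad W_m=b\Big(\sqrt{\mathrm{JS}(\widehat R,\widehat R')}-r_m\Big)_+^2.$$
Both $W$ and $W_m$ lie in $[0,b]$, and $W_1=0$.

By Proposition 2, except with probability $\tau/(mb^2)$, each empirical distribution is within $r_m/2$ of its source in the metric $\sqrt{\mathrm{JS}}$. On that event, the triangle inequality gives $0\le W-W_m\le4r_m\sqrt{bW}$. Hence
$$\mathbf E[(W-W_m)^2]\le16br_m^2I+\tau/m\le16br_m^2(I+\tau).\tag{8}$$

Let $M$ be the least power of two with $br_M^2\le\varepsilon^2/(256\tau)$. Then $M=O(k\Gamma^2\tau/\varepsilon^2)$ and $\log M=O(\Gamma)$. For $m\le M$, we have $br_m^2=O(k\Gamma^2/m)$. Write $\varepsilon'=\varepsilon\sqrt{1+I/\tau}$. By (8),
$$|\mathbf E[W_M]-I|\le\varepsilon'/4+\varepsilon/8.$$

For $m=1,2,4,\dots,M/2$, generate $W_{2m}-W_m$ using the same $R_j$ and $R'_j$ in both terms. This costs at most $6m$ simulations. By (8), its second moment is $O(k\Gamma^2(I+\tau)/m)$. Average $\lceil Ck\Gamma^3\tau/(m\varepsilon^2)\rceil$ independent copies, and add these averages over the $O(\Gamma)$ values of $m$.

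The sum has mean $\mathbf E[W_M]$. For a large enough absolute constant $C$, its variance is at most $(\varepsilon')^2/16$. By Chebyshev's inequality, it is within $\varepsilon'$ of $I$ with probability at least $3/4$. It uses $O(k\Gamma^4\tau/\varepsilon^2)$ simulations, none of whose inputs depends on an outcome. The median of $O(\log(1/\delta))$ independent repetitions has the required confidence. □
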